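# The CoCoLasso Projection Computes an Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** CoCoLasso makes error-in-variables regression convex by projecting the corrected Gram matrix onto the positive semi-definite cone in the elementwise maximum norm. The result is the Gram matrix of an artificial design, and we ask what that design is. We answer the question for Gaussian covariates with stationary or similar covariance $\Sigma$, additive Gaussian errors of variance $\tau^2$, and $p\gg n$. Up to a rotation, the artificial design is asymptotically the image of the observed design under the optimal transport map from $N(0,\Sigma+\tau^2\mathrm I)$ to $N(0,\Sigma)$. This holds for every choice of minimizer, although the projection is not told $\Sigma$. The projection distance is asymptotic to $\omega\{2\log(p/n)/n\}^{1/2}$ with an explicit constant $\omega$. For correlated covariates we also find an explicit penalty level, of the same order, below which the CoCoLasso estimate diverges or does not exist.

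*Keywords:* Error in variables, nearest positive semi-definite matrix, optimal transport, random semi-definite programs.

## 1. Introduction

In the high-dimensional linear model $y=X\beta^*+w$, the $n\times p$ design $X$ is often available only through a noisy copy $Z=X+A$. If the entries of $A$ are independent and centered with known variance $\tau^2$, then
$$\widehat\Sigma=\frac1nZ'Z-\tau^2\mathrm I,\qquad \tilde\rho=\frac1nZ'y$$
are unbiased for the two inputs of the clean Lasso. Loh and Wainwright (2012) use them directly. Their program is non-convex when $p>n$, because $\widehat\Sigma$ then has the eigenvalue $-\tau^2$. Datta and Zou (2017) first compute
$$\widetilde\Sigma\in\arg\min_{K\succeq0}\|K-\widehat\Sigma\|_{\max}, \tag{1.1}$$
and define the CoCoLasso estimate as a minimizer of
$$F_\lambda(\beta)=\tfrac12\beta'\widetilde\Sigma\beta-\tilde\rho'\beta+\lambda\|\beta\|_1. \tag{1.2}$$
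They factor $\widetilde\Sigma=\widetilde Z'\widetilde Z/n$, take $\tilde y$ with $\widetilde Z'\tilde y=Z'y$, and give the artificial data $(\widetilde Z,\tilde y)$ to a Lasso solver.

Their analysis needs only that $\widetilde\Sigma$ is at least as close to $\widehat\Sigma$ as $X'X/n$ is. This bounds the minimum in (1.1) by $O_P(\sqrt{\log p/n})$, but it does not describe the output. *Which design does CoCoLasso put in place of the corrupted one?*

In this article we show that the answer is
$$\check Z=Z\,(\Sigma+\tau^2\mathrm I)^{-1/2}\Sigma^{1/2}, \tag{1.3}$$
where $\Sigma$ is the population covariance of the clean covariates. Among all maps that give a noisy observation the distribution of a clean one, (1.3) moves it least in mean square. Neither $\Sigma$ nor a quadratic cost appears in (1.1), and the sample size is far smaller than the dimension. We also determine the minimum in (1.1) with its constant. Finally, we show that for correlated covariates the artificial response $\tilde y$ cannot have bounded mean square.

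Projections of this kind have been studied as a preprocessing step by Takada, Fujisawa and Nishikawa (2019) and Fan et al. (2019). We know of no earlier limit theorem for (1.1). Hansen (2026) obtains limits for the Frobenius distance of a random matrix to the cone, which is determined by the spectrum. The closest work concerns semi-definite programs for sparse principal components. Berthet and Rigollet (2013) bound such a program by soft thresholding, and Deshpande and Montanari (2016) exploit cancellation in the thresholded matrix. Our upper bound uses both ideas. Kelner et al. (2024) use the projector onto the kernel of the sample covariance as a feasible point. As a dual variable in (1.1), it gives a lower bound of order $\tau^2/\sqrt n$ when $\Sigma=\mathrm I$.

Our lower bound splits a thresholded Gram matrix into a linear part and a remainder. This device comes from the theory of kernel random matrices (Cheng and Singer, 2013; Fan and Montanari, 2019); Liu et al. (2023) treat sparse thresholds. Maps like (1.3) have been proposed for known or estimable covariances, as moment reconstruction (Freedman et al., 2004) and as distribution-preserving denoising (Freirich, Michaeli and Meir, 2021). What is new here is that (1.1) produces such a map.

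Section 2 gives the model and Section 3 the two main theorems. Section 4 specializes them to two types of designs, and Section 5 draws the consequences for the CoCoLasso objective. A summary follows in Section 6. The proofs are in Section 7, and the standard inequalities they use are stated in the Appendix.

## 2. The projection and the transported design

We write $\|K\|$, $\|K\|_F$ and $\|K\|_*$ for the operator, Frobenius and trace norms. The largest absolute entry is $\|K\|_{\max}$, the sum of the absolute entries is $|K|_1$, and $\langle K,L\rangle=\operatorname{tr}(K'L)$.

We use the additive Gaussian model from the simulations of Datta and Zou. The rows of $X$ are independent $N(0,\Sigma)$ vectors. The entries of $A$ are independent $N(0,\tau^2)$, independent of $X$, and $\tau>0$ is fixed. Put
$$\Gamma=\Sigma+\tau^2\mathrm I,\qquad v=1+\tau^2,\qquad \check\Sigma=\check Z'\check Z/n,\qquad r_n=\{2\log(p/n)/n\}^{1/2}.$$
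The rows of $\check Z$ are independent $N(0,\Sigma)$ vectors. The map in (1.3) is symmetric and positive definite, so it is the optimal transport map for quadratic cost. Throughout, $n\to\infty$, $p>n$ and
$$(\log p)^a=o\{\min(n,p/n)\}\quad\text{for every fixed }a>0. \tag{2.1}$$
For example, $p$ may be of order $n^\alpha$ for any $\alpha>1$.

Let $f_j$ be the $j$th diagonal entry of $\Gamma^{1/2}\Sigma^{1/2}$. It is the covariance of the $j$th noisy covariate with its transported version.

**Definition 1.** The design is *regular* if the following hold.

(a) $\Sigma$ has unit diagonal, and its eigenvalues lie in $[1/\kappa,\kappa]$ for a fixed $\kappa$.

(b) The variables can be divided into blocks of size at most $\log p$ so that the block diagonal part $\Sigma_0$ of $\Sigma$ satisfies $\|\Sigma-\Sigma_0\|_F^2=o(p)$.

(c) $\min_jf_j$ and $p^{-1}\sum_jf_j$ converge to the same limit $f$.

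Condition (b) asks that most of the dependence be local, and (c) is a homogeneity condition. Both hold for the stationary designs of Section 4. By (a) and the Cauchy–Schwarz inequality, $1<f\le\sqrt v$. Define $\nu\ge0$ and $\omega>0$ by
$$\nu^2=v-f^2,\qquad \omega^2=v^2+1-2f^2=\tau^4+2\nu^2. \tag{2.2}$$

The minimizer in (1.1) need not be unique, and in practice it is computed approximately. Let $t_n$ be the minimum value.

**Definition 2.** An *asymptotic projection* is a matrix $\widetilde\Sigma\succeq0$, measurable with respect to $Z$, such that $\|\widetilde\Sigma-\widehat\Sigma\|_{\max}\le\{1+o_P(1)\}t_n$.

## 3. Theoretical analysis

### 3.1. The projection distance

**Theorem 1.** *For a regular design, $t_n/r_n\to\omega$ in probability.*

The constant $\omega$ is the standard deviation of a typical entry of $\sqrt n(\widehat\Sigma-\check\Sigma)$. The logarithm is $\log(p/n)$ because almost $n$ entries in each row can be adjusted individually at negligible cost in operator norm. The distance is set by the largest of the remaining entries.

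### 3.2. The projected matrix

**Theorem 2.** *For a regular design, every asymptotic projection satisfies*
$$\|\widetilde\Sigma-\check\Sigma\|_*=o_P(p).$$
*Consequently, for any $p\times p$ matrix $\widetilde Z$ with $\widetilde Z'\widetilde Z/n=\widetilde\Sigma$, there is a $p\times n$ matrix $O$ with orthonormal columns such that*
$$\|\widetilde Z-O\check Z\|_F\,/\,\|\check Z\|_F\to0\quad\text{in probability.}$$

Both $\widetilde\Sigma$ and $\check\Sigma$ have trace $p+o_P(p)$, so the first error is negligible in relative terms too. By comparison, $\|\Sigma-\check\Sigma\|_*=2p+o_P(p)$. Thus $\widetilde\Sigma$ is asymptotically the sample covariance of $n$ observations from the clean distribution, and almost all of its trace lies in $n$ dimensions.

The choice of norm matters here. The Frobenius projection of $\widehat\Sigma$ is within trace distance $n\tau^2$ of $Z'Z/n$, so it essentially returns the corrupted design.

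## 4. The projection under two types of designs

### 4.1. Independent covariates

If $\Sigma=\mathrm I$, the design is regular with $f=\sqrt v$ and $\nu=0$.

**Corollary 1.** *If $\Sigma=\mathrm I$, then $t_n=\{1+o_P(1)\}\tau^2r_n$, and every asymptotic projection satisfies*
$$\Big\|\widetilde\Sigma-\frac1{1+\tau^2}\,\frac{Z'Z}n\Big\|_*=o_P(p).$$

In this sense, subtracting $\tau^2\mathrm I$ and projecting only multiplies the uncorrected Gram matrix by the reliability ratio.

### 4.2. Stationary covariates

Let $\Sigma_{jk}=\int_0^1e^{2\pi i(j-k)x}g(x)\,dx$ be a real Toeplitz matrix, where $\int_0^1g=1$ and $1/\kappa\le g\le\kappa$. This includes the autoregressive design $\Sigma_{jk}=0.5^{|j-k|}$ of Datta and Zou.

**Lemma 1.** *Such a design is regular, with $f=\int_0^1\{g(x)(g(x)+\tau^2)\}^{1/2}dx$. Moreover, $\nu>0$ unless $\Sigma=\mathrm I$.*

**Corollary 2.** *Theorems 1 and 2 hold for these designs, with*
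$$\omega^2=(1+\tau^2)^2+1-2\Big(\int_0^1\sqrt{g(g+\tau^2)}\Big)^2.$$

## 5. The CoCoLasso objective

CoCoLasso transports the design in the quadratic term of (1.2), but keeps $Z$ in the linear term. When $\nu>0$, the row spaces of $Z$ and $\check Z$ differ, and the two terms no longer fit together.

Let $w\sim N(0,\sigma^2\mathrm I)$ be independent of $(X,A)$, with $\sigma>0$ fixed, and let $\|\beta^*\|_2$ be bounded. Define
$$\sigma_*^2=\sigma^2+\tau^2\beta^{*\prime}\Sigma\Gamma^{-1}\beta^*,\qquad \lambda_*=\nu\sigma_*r_n.$$
Here $\sigma_*^2$ is the variance of a response given its observed covariates.

**Theorem 3.** *Suppose the design is regular with $\nu>0$, and fix $\delta\in(0,1)$.*

*(a) For every asymptotic projection and $0\le\lambda\le(1-\delta)\lambda_*$, we have $\inf_\beta F_\lambda(\beta)\to-\infty$ in probability.*

*(b) If $\beta^*=0$, there is an asymptotic projection for which $\inf_\beta F_\lambda(\beta)=O_P(1)$ whenever $\lambda\ge(1+\delta)\lambda_*$.*

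Any minimizer satisfies $F_\lambda(\hat\beta)=-\hat\beta'\widetilde\Sigma\hat\beta/2$. So in case (a), either there is no CoCoLasso estimate or its fitted variance $\hat\beta'\widetilde\Sigma\hat\beta$ diverges. For the clean Lasso, the fitted variance never exceeds $\|y\|_2^2/n$. Likewise, $\widetilde Z'\tilde y=Z'y$ implies $F_0\ge-\|\tilde y\|_2^2/(2n)$. Hence either $\tilde y$ does not exist or $\|\tilde y\|_2^2/n$ diverges. There is no conflict with the error bounds of Datta and Zou, which use a larger penalty.

The corrected cross-validation score of a fold is $2F_0$, computed on that fold. With a fixed number of folds, its infimum therefore tends to $-\infty$ despite the projection. This alone does not show that the selected $\lambda$ is poor, because the score is evaluated only along the training path.

## 6. Summary

We have found the limiting value and the limiting solution of the semi-definite program that defines CoCoLasso. The solution is the Gram matrix of the optimally transported data, and this leads to an explicit level below which the penalty cannot be taken.

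Theorem 2 is a trace norm statement and does not give the law of an individual entry. Our proofs use Gaussianity and a bounded spectrum. Missing data, and designs with a dominant factor such as compound symmetry, remain open.

## 7. Proofs

Write $\ell=\log p$, and let $G=Z\Gamma^{-1/2}$. Then $G$ has independent standard normal entries, $Z=G\Gamma^{1/2}$ and $\check Z=G\Sigma^{1/2}$. Constants $C,c$ may depend on fixed parameters, and $n$ is large. The labels (A1)–(A7) refer to the Appendix.

An event is *negligible* if its probability is $O(p^{-a})$ for every $a$. A union of polynomially many events with a common negligible bound is negligible. All variables whose expectations we take have second moments bounded by a power of $p$, so negligible events can be discarded from these expectations.

### 7.1. The upper bound

**Lemma 2.** *Fix $\epsilon>0$. There is a matrix $K_0=K_0(Z)$ such that, with probability tending to one,*
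$$K_0\succeq\tfrac12\check\Sigma+(2\kappa\ell)^{-1}\mathrm I,\qquad \|K_0-\widehat\Sigma\|_{\max}\le(1+2\epsilon)\omega r_n.$$

*Proof.* Let $u=(1+\epsilon)\omega\sqrt n\,r_n$ and $\phi(x)=\operatorname{sign}(x)(|x|-u)_+$. Put $E=\widehat\Sigma-\check\Sigma$ and $N_{jk}=\phi(\sqrt nE_{jk})/\sqrt n$, and define
$$K_0=\check\Sigma+N+\ell^{-1}(\Sigma-\check\Sigma).$$
We have $\|E-N\|_{\max}\le u/\sqrt n$ and $\|\Sigma-\check\Sigma\|_{\max}=O_P(\sqrt{\ell/n})$, which gives the second assertion. The first follows once we prove $\mathbb E\|N\|=o(1/\ell)$.

*Step 1: a single row.* Note that
$$nE=\Gamma^{1/2}(G'G-n\mathrm I)\Gamma^{1/2}-\Sigma^{1/2}(G'G-n\mathrm I)\Sigma^{1/2}.$$
Fix $j$, and let $z_j,\check z_j$ be the $j$th columns of $Z,\check Z$. Let $P$ project onto the span of $\Gamma^{1/2}e_j$ and $\Sigma^{1/2}e_j$, and put $\Delta=P(G'G-n\mathrm I)P$. Then $\sqrt nEe_j=m+\xi$, where
$$m=\frac{\Gamma^{1/2}\Delta\Gamma^{1/2}e_j-\Sigma^{1/2}\Delta\Sigma^{1/2}e_j}{\sqrt n},\qquad \xi=\frac{\Gamma^{1/2}P^\perp G'z_j-\Sigma^{1/2}P^\perp G'\check z_j}{\sqrt n}.$$
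Condition on $GP$. By (A2), $\|\Delta\|\le\ell\sqrt n$ outside a negligible event. Then $\|m\|_2\le C\ell$, and $\xi$ is centered Gaussian with covariance at most $C\mathrm I$. Also,
$$\operatorname{Var}(\xi_k\mid GP)\le\frac{v\|z_j\|_2^2+\|\check z_j\|_2^2-2f_kz_j'\check z_j}n=v^2+1-2f_jf_k+o(1)\le\omega^2+o(1).$$
Thus the conditional probability of $|\xi_k|>u-1$ and the conditional mean of $(|\xi_k|-u+1)_+^2$ are both at most $C(n/p)^{1+\epsilon}$.

Let $\Omega_j=\{k:\sqrt n|E_{jk}|>u\}$. We have $|\Omega_j|^{1/2}\le\|m\|_2+\|(|\xi|-u+1)_+\|_2$. So by (A1), outside a negligible event,
$$\max_j|\Omega_j|\le d:=C\{n(n/p)^\epsilon+\ell^2\}. \tag{7.1}$$

*Step 2: the mean of $N$.* Since $\phi$ is odd and 1-Lipschitz,
$$|\mathbb E\{\phi(m_k+\xi_k)\mid GP\}|\le|m_k|\Pr(|\xi_k|>u-|m_k|\mid GP).$$
The right side is at most $C|m_k|n/p$ if $|m_k|\le1$, and at most $m_k^2$ otherwise. The norm of the symmetric matrix $\mathbb EN$ is bounded by its largest absolute row sum. Hence
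$$\|\mathbb EN\|\le C(\ell\sqrt{n/p}+\ell^2/\sqrt n)=o(1/\ell).$$

*Step 3: the fluctuation of $N$.* Let $\dot G$ be an independent copy of $G$, and let $\Omega$ be the symmetric matrix with entries $1(k\in\Omega_j)$. The derivative of $nN$ in the direction $\dot G$ is
$$\Omega\circ(\Gamma^{1/2}\dot G'Z)-\Omega\circ(\Sigma^{1/2}\dot G'\check Z)$$
plus its transpose, where $\circ$ is the elementwise product. By Jensen's inequality, increasing the covariance of a centered Gaussian vector increases the expectation of any seminorm. So (A3) gives
$$\mathbb E\|N-\mathbb EN\|\le\frac Cn\big\{\mathbb E\|\Omega\circ(\dot G'Z)\|+\mathbb E\|\Omega\circ(\dot G'\check Z)\|\big\}.$$

Since $d\ell=o(n)$, (A1) and a union bound show that, outside a negligible event, any $d$ or fewer columns of $Z$ form a matrix of squared norm at most $Cn$. Condition on a $G$ for which this and (7.1) hold. The matrix $L=\Omega\circ(\dot G'Z)$ has independent centered Gaussian rows. Row $j$ has covariance $D_jZ'ZD_j\preceq CnD_j$, where $D_j$ is the coordinate projection onto $\Omega_j$. Symmetry of $\Omega$ gives $\sum_jD_j\preceq d\mathrm I$. Therefore $\mathbb ELL'$ and $\mathbb EL'L$ both have norm at most $Cnd$.

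The same argument applies to $\check Z$. By (A4) and (2.1),
$$\mathbb E\|N-\mathbb EN\|\le C\sqrt{\ell d/n}=o(1/\ell).\qquad\square$$

### 7.2. An inequality for matrices of small trace norm

The lower bound rests on the following fact. A matrix of trace norm $O(p)$ that is correlated with a Gaussian Gram matrix must inherit its tails, out to $\{2\log(p/n)\}^{1/2}$ standard deviations. Lemma 4 makes this precise.

Fix $\epsilon\in(0,1/2)$, and from now on let $u=(1-\epsilon)\sqrt n\,r_n$. For a standard normal $\xi_0$, define
$$\chi(x)=\operatorname{sign}(x)1(|x|>u),\quad q=\mathbb E|\chi(\xi_0)|,\quad \mu=\mathbb E\xi_0\chi(\xi_0),\quad \psi(x)=\chi(x)/\mu-x.$$
Then $\mu\ge uq$ and $q\ge(n/p)^{1-\epsilon}$. Functions act on vectors coordinatewise, and "block" refers to Definition 1(b).

**Lemma 3.** *Let $\xi$ be a centered Gaussian vector indexed by a subset of the variables. Suppose it has unit variances, and correlations at most $C\ell/\sqrt n$ in absolute value between different blocks. Then, uniformly over such vectors,*
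$$\|\mathbb E\psi(\xi)\psi(\xi)'\|=o(p/n),\qquad \operatorname{Var}\|\chi(\xi)\|_1=o(q^2p^2).$$

*Proof.* Let $c_i$ be the coefficients of $\chi$ in the orthonormal Hermite basis. The even ones vanish, and $c_1=\mu$. Put $r_0=u^{-2}$. Since $q\ge e^{-u^2}$, (A6) gives
$$\sum_ic_i^2r_0^i\le q^{2/(1+r_0)}\le e^2q^2.$$
If $\xi_j$ and $\xi_k$ have correlation $r$ with $|r|\le r_0$, it follows that
$$|\mathbb E\psi(\xi_j)\psi(\xi_k)|=\mu^{-2}\Big|\sum_{i\ge3}c_i^2r^i\Big|\le e^2u^4|r|^3.$$
Within a block we use $\mathbb E\psi(\xi_j)^2\le q/\mu^2\le1/q$. Every absolute row sum of $\mathbb E\psi(\xi)\psi(\xi)'$ is therefore at most $\ell/q+Cp\ell^5n^{-3/2}=o(p/n)$.

The same argument for $|\chi|$ bounds its covariances between blocks by $e^2q^2u^2|r|=o(q^2)$. Pairs within blocks contribute at most $p\ell q=o(q^2p^2)$. $\square$

Define the commuting block diagonal matrices
$$B_1=(\Sigma_0+\tau^2\mathrm I)^{1/2},\qquad B_2=\Sigma_0^{1/2},$$
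and let $f_j^0=(B_1B_2)_{jj}$, which lies in $[0,\sqrt v]$. The eigenvalues of $\Sigma_0$ lie in $[1/\kappa,\kappa]$. So Definition 1 and (A7) give
$$\|B_1-\Gamma^{1/2}\|_F^2+\|B_2-\Sigma^{1/2}\|_F^2=o(p),\qquad\sum_j|f_j^0-f|=o(p). \tag{7.2}$$

Divide the variables into two unions of blocks $J_1,J_2$ of sizes $p_1,p_2\sim p/2$, with coordinate projections $P_1,P_2$. Let $\mathcal H$ be the set of symmetric $n\times n$ matrices with $\operatorname{tr}H=0$ and $\|H\|\le1$. For $H\in\mathcal H$, define
$$T_H=n^{-1/2}P_1\{B_1G'GB_1-B_2G'(\mathrm I+H)GB_2\}P_2,\qquad \Lambda_H(D)=\frac{\sqrt n}{p_1p_2}\langle T_H,D\rangle.$$
Outside a negligible event $\|G\|\le2\sqrt p$, and then
$$|\Lambda_H(D)|\le C\|D\|_*/p\quad\text{for all }H\in\mathcal H\text{ and all }D. \tag{7.3}$$
Finally, let $\mathcal D_\theta=\{D:\|D\|_{\max}\le\theta r_n,\ \|D\|_*\le3vp\}$.

**Lemma 4.** *For fixed $\theta>0$, uniformly over $H\in\mathcal H$ and $D\in\mathcal D_\theta$,*
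$$\Lambda_H(D)\le\theta\,(\omega^2+\|H\|_F^2/n)^{1/2}+o_P(1).$$

*Proof.* Let $\Phi_H(G)=\sup_{D\in\mathcal D_\theta}\Lambda_H(D)$. We first bound its mean for a fixed $H$, with estimates that are uniform in $H$. Write $T=T_H$, $Q=\mathrm I+H$ and $h=\|H\|_F^2/n$.

*Step 1: conditional laws.* Put $a_j=GB_1e_j$ and $b_j=GB_2e_j$. These pairs are independent across blocks, and $T_{jk}=(a_j'a_k-b_j'Qb_k)/\sqrt n$ for $j\in J_1$, $k\in J_2$. Given $GP_1$, the matrix $T$ is centered Gaussian, its blocks of columns are independent, and
$$n\operatorname{Cov}(T_{ik},T_{jk}\mid GP_1)=v\,a_i'a_j+b_i'Q^2b_j-f_k^0(a_i'Qb_j+b_i'Qa_j).$$
By (A2), outside a negligible event all these bilinear forms are within $\ell\sqrt n$ of their means. Then the conditional variance $\sigma_{jk}^2$ of $T_{jk}$ satisfies
$$\sigma_{jk}^2=v^2+1+h-2f_j^0f_k^0+O(\ell/\sqrt n)\in[\tau^4/2,C]. \tag{7.4}$$
Also, entries of one column that belong to different blocks have conditional correlation $O(\ell/\sqrt n)$. The same statements hold with $J_1$ and $J_2$ interchanged.

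*Step 2: a sparse approximation.* Put $\widetilde T_{jk}=\sigma_{jk}\chi(T_{jk}/\sigma_{jk})/\mu$ on $J_1\times J_2$, and zero elsewhere. Let $R=\widetilde T-T$. By (7.2), (7.4) and Jensen's inequality,
$$\mathbb E|\widetilde T|_1\le p_1p_2\{(\omega^2+h)^{1/2}+o(1)\}/u. \tag{7.5}$$
We claim that
$$\mathbb E\|R\|^2=o(p^2/n). \tag{7.6}$$
The $k$th column $R_k$ has entries $\sigma_{jk}\psi(T_{jk}/\sigma_{jk})$. Lemma 3 therefore gives $\|\mathbb E(R_kR_k'\mid GP_1)\|=o(p/n)$.

To bound the length of $R_k$, condition instead on $GP_2$, and let $\bar\sigma_{jk}^2$ be the resulting variance of $T_{jk}$. It also satisfies (7.4). So $\widetilde T_{jk}\ne0$ implies $|T_{jk}|>u(1-C\ell/\sqrt n)\bar\sigma_{jk}$. Given $GP_2$, the latter events have probability at most $2q$, because $u^2\ell/\sqrt n\to0$, and they are independent across the blocks of $J_1$. By Chernoff's inequality, more than $4qp$ of them occur with probability at most $e^{-cqp/\ell}$. This is negligible, since $qp\ge n$.

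Also $\|T\|_{\max}\le\ell$ outside a negligible event. Hence, outside a negligible event, $\max_k\|R_k\|_2^2\le C\ell^2p/q$.

Now apply (A5), given $GP_1$, to the sums of $R_kR_k'$ over the blocks of $J_2$. This yields
$$\mathbb E\|R\|^2\le p\cdot o(p/n)+C\ell^4p/q,$$
which proves (7.6).

Since $\langle T,D\rangle\le|\widetilde T|_1\|D\|_{\max}+\|R\|\|D\|_*$, (7.5) and (7.6) give $\mathbb E\Phi_H\le\theta(\omega^2+h)^{1/2}/(1-\epsilon)+o(1)$. As $\epsilon$ is arbitrary, the factor $1-\epsilon$ can be dropped.

*Step 3: all $H$ at once.* On the convex set $\{\|G\|\le2\sqrt p\}$, the map $G\mapsto T_H$ is $C\sqrt{p/n}$-Lipschitz in Frobenius norm. Every $D\in\mathcal D_\theta$ has $\|D\|_F\le p\theta r_n$. So $\Phi_H$ is $C\sqrt{\ell/(np)}$-Lipschitz on that set.

Compose $\Phi_H$ with the Euclidean projection onto the set. This changes it only on one negligible event, common to all $H$. By (A1), the composed function exceeds its mean by $\delta$ with probability at most $\exp(-c\delta^2np/\ell)$.

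As a function of $H$, the composed function is $C$-Lipschitz in operator norm, by the calculation behind (7.3). So is $(\omega^2+h)^{1/2}$. The set $\mathcal H$ has a $\delta$-net with at most $(3/\delta)^{n^2}$ points, and $n^2=o(np/\ell)$. A union bound completes the proof. $\square$

### 7.3. Proofs of Theorems 1 and 2

For any $\Xi$ with $p$ columns and any block diagonal symmetric $B$, write $U_i(B)=\Xi P_iBG'/p_i$. Then
$$\Lambda_H(\Xi'\Xi)=\langle U_1(B_1),U_2(B_1)\rangle-\langle U_1(B_2)(\mathrm I+H),U_2(B_2)\rangle. \tag{7.7}$$
By (A2), for deterministic $M$ of bounded norm,
$$\|GMG'-(\operatorname{tr}M)\mathrm I\|=o_P(p). \tag{7.8}$$
Take $\Xi=Z/\sqrt n$. By (7.2) and (7.8), $\sqrt nU_i(B_1)-v\mathrm I$ and $\sqrt nU_i(B_2)-f\mathrm I$ have operator norm $o_P(1)$. Since $T_H$ has zero diagonal, uniformly in $H$,
$$\Lambda_H(\widehat\Sigma)=\Lambda_H(Z'Z/n)=v^2-f^2+o_P(1). \tag{7.9}$$

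The next lemma uses positive semi-definiteness to single out the transport map. Let $\mathcal K=\{K\succeq0:\|K-\Sigma\|_{\max}\le\ell/\sqrt n\}$ and $b=f^2-1>0$.

**Lemma 5.** *(a) $\sup_{K\in\mathcal K}\Lambda_0(K)\le b+o_P(1)$.*

*(b) If a random $K\in\mathcal K$ satisfies $\Lambda_0(K)\ge b-o_P(1)$, then there is an $n\times n$ matrix $W\succeq0$ with*
$$\operatorname{tr}W=1+o_P(1),\qquad\|K-B_2G'WGB_2\|_*=o_P(p).$$

*Proof.* Write $K=\Xi'\Xi$, and define
$$B_+=fB_1-B_2,\qquad B_-=B_1-fB_2,\qquad Y=B_+B_2^{-1}\succeq(f-1)\mathrm I.$$
These matrices commute, are block diagonal and have bounded norm. Since $B_+^2-B_-^2=b\tau^2\mathrm I$, there is a constant $\varrho\in(0,1)$ with $B_-^2\preceq\varrho^2B_+^2$. By (7.2),
$$\operatorname{tr}(P_iB_2B_+)/p_i\to b,\qquad\operatorname{tr}(P_iB_2B_-)/p_i\to0. \tag{7.10}$$
The matrix $Y$ has at most $p\ell$ nonzero entries, all inside the blocks, and $\Sigma_0Y=B_2B_+$. So uniformly over $\mathcal K$,
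$$\|\Xi P_iY^{1/2}\|_F^2/p_i=\operatorname{tr}(KP_iY)/p_i=b+o(1). \tag{7.11}$$

Let $V_i$ be the $2n\times p$ matrix obtained by stacking $GP_iB_+Y^{-1/2}$ on $\varrho^{-1}GP_iB_-Y^{-1/2}$. We have
$$B_+^2Y^{-1}=B_2B_+,\qquad B_+B_-Y^{-1}=B_2B_-,\qquad \varrho^{-2}B_-^2Y^{-1}\preceq B_2B_+.$$
Thus (7.8) and (7.10), applied to the four $n\times n$ submatrices of $V_iV_i'$, give $\|V_i\|^2/p_i\le b+o_P(1)$. Since
$$[\,U_i(B_+),\ \varrho^{-1}U_i(B_-)\,]=\Xi P_iY^{1/2}V_i'/p_i,$$
it follows from (7.11) that
$$\|U_i(B_+)\|_F^2+\varrho^{-2}\|U_i(B_-)\|_F^2\le b^2+o_P(1). \tag{7.12}$$

On the other hand, expanding $B_+$ and $B_-$ and using (7.7),
$$\begin{aligned}
b\Lambda_0(K)&=\langle U_1(B_+),U_2(B_+)\rangle-\langle U_1(B_-),U_2(B_-)\rangle\\
&\le\tfrac12\sum_{i=1}^2\{\|U_i(B_+)\|_F^2+\|U_i(B_-)\|_F^2\}-\tfrac12\|U_1(B_+)-U_2(B_+)\|_F^2.
\end{aligned}$$
Together with (7.12), this proves (a).

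Under the hypothesis of (b), the same two inequalities force
$$\|U_i(B_-)\|_F\to0,\qquad\|U_i(B_+)\|_F\to b,\qquad\|U_1(B_+)-U_2(B_+)\|_F\to0$$
in probability, because $\varrho<1$. Put $L=U_1(B_+)/b$ and $W=L'L$. Then $\operatorname{tr}W=1+o_P(1)$. Using $B_2Y=B_+$ with (7.8), (7.10) and (7.11), we get
$$\frac{\|(\Xi-LGB_2)P_iY^{1/2}\|_F^2}{p_i}=b-2\langle L,U_i(B_+)\rangle+b\|L\|_F^2+o_P(1)=o_P(1).$$
Hence $\|\Xi-LGB_2\|_F^2=o_P(p)$. Part (b) now follows from the general inequality
$$\|\Xi'\Xi-\Xi_0'\Xi_0\|_*\le\|\Xi-\Xi_0\|_F(\|\Xi\|_F+\|\Xi_0\|_F). \tag{7.13}$$
$\square$

*Proof of Theorem 1.* Lemma 2 gives $t_n/r_n\le\omega+o_P(1)$. For the converse, fix $\theta>0$. We have $\|\widehat\Sigma-\Sigma\|_{\max}=O_P(\sqrt{\ell/n})$. So with probability tending to one, every $K\succeq0$ with $\|K-\widehat\Sigma\|_{\max}\le\theta r_n$ belongs to $\mathcal K$ and satisfies
$$\|\widehat\Sigma-K\|_*\le\|Z\|_F^2/n+\tau^2p+\operatorname{tr}K\le3vp.$$
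Lemma 4 and (7.9) then give, uniformly over such $K$ and over $H\in\mathcal H$,
$$v^2-f^2-\Lambda_H(K)\le\theta(\omega^2+\|H\|_F^2/n)^{1/2}+o_P(1). \tag{7.14}$$
At $H=0$, the left side is at least $\omega^2-o_P(1)$ by Lemma 5(a) and (2.2). If $\theta<\omega$, the probability that such a $K$ exists therefore tends to zero. $\square$

*Proof of Theorem 2.* By Theorem 1, (7.14) holds for $K=\widetilde\Sigma$ with every $\theta>\omega$, and hence with $\theta=\omega$. The choice $H=0$ gives $\Lambda_0(\widetilde\Sigma)\ge b-o_P(1)$. Let $W$ be the matrix supplied by Lemma 5(b). It remains to show that $W$ is close to $\mathrm I/n$.

Apply (7.7) and (7.8) to $\Xi=W^{1/2}GB_2$, and then use (7.3). Uniformly in $H$,
$$\Lambda_H(\widetilde\Sigma)=b-\operatorname{tr}(HW)+o_P(1).$$
Since $\omega(\omega^2+h)^{1/2}\le\omega^2+h/2$, (7.14) becomes
$$\operatorname{tr}(HW)\le\|H\|_F^2/(2n)+o_P(1)\quad\text{uniformly over }\mathcal H.$$
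Let $W_0=W-(\operatorname{tr}W)\mathrm I/n$, and let $H_0$ be its matrix sign. For fixed $\delta\in(0,1/2)$, take $H=\delta\{H_0-(\operatorname{tr}H_0)\mathrm I/n\}$. This gives $\delta\|W_0\|_*\le\delta^2/2+o_P(1)$. As $\delta$ is arbitrary, $\|W-\mathrm I/n\|_*=o_P(1)$.

Because $\|GB_2\|^2=O_P(p)$, we obtain $\|\widetilde\Sigma-B_2G'GB_2/n\|_*=o_P(p)$. By (7.2), $\|GB_2-\check Z\|_F^2/n=o_P(p)$, so (7.13) proves the first assertion.

For the second, use polar decompositions $\widetilde Z=\sqrt nO_1\widetilde\Sigma^{1/2}$ and $\sqrt n\check\Sigma^{1/2}=O_2\check Z$, where $O_1$ is orthogonal and $O_2$ has orthonormal columns. With $O=O_1O_2$, (A7) gives
$$\|\widetilde Z-O\check Z\|_F^2\le n\|\widetilde\Sigma-\check\Sigma\|_*=o_P(np),$$
while $\|\check Z\|_F^2/(np)\to1$ in probability. $\square$

### 7.4. Proof of Theorem 3

*Part (a).* We construct a direction in which $F_\lambda$ has negative slope and vanishing curvature. Use $u,q,\mu,\chi,\psi$ from Section 7.2 with $\epsilon=\delta/2$. Write $y=Z\Gamma^{-1}\Sigma\beta^*+w_*$, where $w_*\sim N(0,\sigma_*^2\mathrm I)$ is independent of $Z$.

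We have $(B_-^2)_{jj}=v+f^2-2ff_j^0$. By (7.2), this equals $\nu^2+o(1)$ uniformly over a deterministic set $J$ of $p-o(p)$ indices. Let $V$ have columns $GB_-e_j/\|GB_-e_j\|_2$ for $j\in J$, and zero columns otherwise. Then
$$V=GB_-(P_J+\Delta)/(\nu\sqrt n),$$
where $P_J$ is the coordinate projection and $\Delta$ is diagonal with $\|\Delta\|=o_P(1)$. Now $\operatorname{tr}(B_1B_-)/p\to\nu^2$ and $\operatorname{tr}(B_2B_-)/p\to0$. So (7.2) and (7.8) give
$$\|V\|^2=O_P(p/n),\qquad \Big\|\frac{\sqrt n}pZV'-\nu\mathrm I\Big\|=o_P(1),\qquad\Big\|\frac{\sqrt n}p\check ZV'\Big\|=o_P(1). \tag{7.15}$$

Define
$$\xi=V'w_*/\sigma_*,\qquad x=\frac{\sqrt n}{\mu p}\chi(\xi)=\frac{\sqrt n}p\{\xi+\psi(\xi)\}.$$
By (A2), outside a negligible event the law of $(\xi_j)_{j\in J}$ given $Z$ satisfies the assumptions of Lemma 3. Hence
$$\|x\|_1\le\{1+o_P(1)\}\sqrt n/u,$$
and $\Psi=\mathbb E\{\psi(\xi)\psi(\xi)'\mid Z\}$ has norm $o(p/n)$.

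Since $\psi$ has no linear Hermite term, $\mathbb E(xx'\mid Z)=n(V'V+\Psi)/p^2$. Theorem 2 and (7.15) therefore give
$$\mathbb E(x'\widetilde\Sigma x\mid Z)\le\frac n{p^2}\big\{\|\check ZV'\|^2+\|\widetilde\Sigma-\check\Sigma\|_*\|V\|^2+\|\Psi\|\operatorname{tr}\widetilde\Sigma\big\}=o_P(1).$$
Similarly, $\mathbb E\{\|Z\psi(\xi)\|_2^2\mid Z\}\le\|\Psi\|\|Z\|_F^2=o_P(p^2)$. With (7.15), this shows that $\|Zx-\nu w_*/\sigma_*\|_2=o_P(\sqrt n)$. Hence
$$\tilde\rho'x=\nu y'w_*/(n\sigma_*)+o_P(1)=\nu\sigma_*+o_P(1).$$

Finally, $\lambda\le(1-2\epsilon)\lambda_*$ implies $\lambda\|x\|_1\le(1-\epsilon)\nu\sigma_*+o_P(1)$. So for every fixed $s>0$,
$$F_\lambda(sx)\le-s\epsilon\nu\sigma+o_P(1),$$
which proves (a).

*Part (b).* Let $\epsilon$ tend to zero sufficiently slowly in Lemma 2. Take $\widetilde\Sigma=K_0$ when the conclusion of that lemma holds, and an exact minimizer otherwise. By Theorem 1, this is an asymptotic projection.

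Write $\tilde\rho=f\check Z'w/n+\zeta$, with $\zeta=(Z-f\check Z)'w/n$. Using the lower bound on $K_0$ and completing squares, with probability tending to one,
$$\inf_\beta F_\lambda(\beta)\ge-f^2\|w\|_2^2/n-\kappa\ell\sum_j(|\zeta_j|-\lambda)_+^2.$$
Given $w$, each $\zeta_j$ is centered Gaussian with variance
$$(v+f^2-2ff_j)\|w\|_2^2/n^2\le\{1+o_P(1)\}\nu^2\sigma^2/n.$$
For $\lambda\ge(1+\delta)\lambda_*$, the sum therefore has conditional mean $O_P\{(n/p)^\delta\}=o_P(1/\ell)$. $\square$

### 7.5. Proof of Lemma 1

The eigenvalues of $\Sigma$ lie between the bounds on $g$, which gives Definition 1(a). Let $g_k$ be the Fourier coefficients of $g$; they are square summable. With consecutive blocks of length $\lfloor\ell\rfloor$,
$$\|\Sigma-\Sigma_0\|_F^2\le Cp\sum_k|g_k|^2\min(1,|k|/\ell)=o(p),$$
which gives (b).

Szegő's theorem (Grenander and Szegő, 1958) states that $p^{-1}\operatorname{tr}\varphi(\Sigma)\to\int\varphi(g)$ for continuous $\varphi$. Thus $p^{-1}\sum_jf_j\to f$.

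Let $M$ be the $p\times p$ Toeplitz matrix with symbol $\{g(g+\tau^2)\}^{1/2}$. Then
$$\begin{pmatrix}\Gamma&M\\M&\Sigma\end{pmatrix}\succeq0,$$
because its $2\times2$ symbol is positive semi-definite. Taking a Schur complement gives $M\Gamma^{-1}M\preceq\Sigma$, that is, $(\Gamma^{-1/2}M\Gamma^{-1/2})^2\preceq\Gamma^{-1}\Sigma$. The matrix square root is monotone, so $M\preceq\Gamma^{1/2}\Sigma^{1/2}$. This is the extremal property of the geometric mean (Ando, 1979). Comparing diagonals gives $f_j\ge f$ for every $j$, which proves (c).

Equality in $f^2\le\int g\int(g+\tau^2)=v$ requires $g$ to be constant almost everywhere. Hence $\nu>0$ unless $\Sigma=\mathrm I$. $\square$

## Appendix: Gaussian and matrix inequalities

Below, $\gamma$ and $\dot\gamma$ are independent standard normal vectors.

**(A1)** If $\varphi$ is $L$-Lipschitz, then $\Pr\{\varphi(\gamma)>\mathbb E\varphi(\gamma)+t\}\le e^{-t^2/(2L^2)}$. An $n\times m$ standard normal matrix has norm above $\sqrt n+\sqrt m+t$ with probability at most $e^{-t^2/2}$. See Davidson and Szarek (2001).

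**(A2)** The Hanson–Wright inequality (Vershynin, 2018) states that
$$\Pr(|\gamma'M\gamma-\operatorname{tr}M|>t)\le2\exp\{-c\min(t^2/\|M\|_F^2,\,t/\|M\|)\}.$$
For a fixed $p\times p$ matrix $M$ with $p\ge n$, a net argument then gives $\|GMG'-(\operatorname{tr}M)\mathrm I\|\le C\|M\|\sqrt{np}$ with probability at least $1-2e^{-n}$.

**(A3)** If $\varphi$ is an integrable, locally Lipschitz map into a finite-dimensional normed space, then $\mathbb E\|\varphi(\gamma)-\mathbb E\varphi(\gamma)\|\le(\pi/2)\mathbb E\|D\varphi(\gamma)\dot\gamma\|$. This is the Maurey–Pisier inequality (Pisier, 1986).

**(A4)** A $p\times p$ matrix $L$ with centered, jointly Gaussian entries satisfies (Tropp, 2015)
$$\mathbb E\|L\|\le\{2\log(2p)\max(\|\mathbb ELL'\|,\|\mathbb EL'L\|)\}^{1/2}.$$

**(A5)** Independent $p\times p$ matrices $S_i\succeq0$ satisfy (Tropp, 2016, following Rudelson, 1999)
$$\mathbb E\Big\|\sum_iS_i\Big\|\le2\Big\|\sum_i\mathbb ES_i\Big\|+C\log(2p)\,\mathbb E\max_i\|S_i\|.$$

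**(A6)** Let $\varphi$ have orthonormal Hermite coefficients $c_i$. If $\xi_1,\xi_2$ are jointly Gaussian standard normals with correlation $r$, then $\mathbb E\varphi(\xi_1)\varphi(\xi_2)=\sum_ic_i^2r^i$. For $0\le r\le1$, this is at most $(\mathbb E|\varphi(\xi_1)|^{1+r})^{2/(1+r)}$ (Nelson, 1973).

**(A7)** If $K_1,K_2$ are symmetric and $\varphi$ is $L$-Lipschitz on an interval containing their spectra, then $\|\varphi(K_1)-\varphi(K_2)\|_F\le L\|K_1-K_2\|_F$ (Bhatia, 1997). If $K_1,K_2\succeq0$, then $\|K_1^{1/2}-K_2^{1/2}\|_F^2\le\|K_1-K_2\|_*$ (Powers and Størmer, 1970).
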